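# Vanilla SGD smooths its own training loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A common explanation for the success of stochastic gradient descent (SGD) is that its noise smooths the loss. Existing convergence proofs along these lines inject noise, or assume that the noise of a single step already makes the loss benign. We prove that plain minibatch SGD, run for many passes over a fixed dataset, produces Gaussian smoothing by itself.

The result holds for every smooth Lipschitz multi-index loss and every dataset that satisfies three deterministic incoherence conditions. While the noise is nondegenerate, a block of SGD steps acts, in any direction chosen in advance, as one gradient step on a Gaussian convolution of the empirical risk. The radius is proportional to (step size) × (dimension) / (batch size). This gives convergence to a dimension-free neighborhood of the global minimum on losses with hidden convex or PŁ structure.

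The radius has the right order. On a two-layer network with an oscillating activation, SGD fits almost all labels once its step size passes a threshold. A constant factor below that threshold, SGD stays at chance level forever, and so does full-batch gradient descent.

## 1 Introduction

We study empirical risks of the form

$$f(x)=\frac1n\sum_{i=1}^n \ell_i(xa_i),\qquad x\in\mathbb R^{p\times d},\tag{1}$$

with fixed inputs $a_i\in\mathbb R^d$ and non-convex losses $\ell_i:\mathbb R^p\to\mathbb R$. The case $p=1$ contains generalized linear models. For general $p$, the matrix $x$ is the first layer of a network, and $\ell_i$ contains the remaining fixed layers and the label.

Vardhan and Stich (2022) considered objectives $f=g+h$, where $g$ is benign and the perturbation $h$ is weakened by convolution. They proved that *perturbed SGD*, which evaluates gradients at randomly displaced points, approaches the minimum of $g$. They asked whether the displacement is needed, and posed a direct analysis of vanilla SGD as an open direction.

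The known link between the two algorithms is due to Kleinberg et al. (2018). It uses the noise of one SGD step as the smoothing kernel. For (1) in high dimension, this kernel is a discrete distribution whose radius tends to zero, so it cannot remove a fixed perturbation. Any smoothing must build up over many steps. Those steps reuse the same data, and their sizes depend on the very oscillations that are to be averaged out.

We show that smoothing builds up nevertheless. An update on sample $j$ moves every other preactivation $xa_i$ slightly. On average over $i$, these movements follow a heat equation, whatever the dependence between the steps.

**Contributions.** Let $\gamma$ be the step size, $b$ the batch size, and $\eta=\gamma d/b$.

- We prove that sample averages along SGD obey a heat equation whose time is the accumulated gradient noise (Theorem 6.1). Hence SGD follows the gradient of $f$ smoothed at a radius of order $\eta$ (Theorem 6.2). The dataset is deterministic, and the losses may depend on it arbitrarily.
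- Under the structural condition of Vardhan and Stich with Gaussian kernels, we obtain gradient norm, PŁ and convex guarantees for vanilla SGD (Theorem 6.3).
- We show that the order of the radius is sharp, and separate SGD from gradient descent (GD) on a two-layer network with Gaussian initialization (Theorem 7.1).

## 2 Related Works

**Smoothing.** Hazan et al. (2016) and Vardhan and Stich (2022) analyze explicit smoothing. Kleinberg et al. (2018) prove convergence of SGD when the loss convolved with one step of noise is one-point convex. Sato and Iiduka (2023) use the same identity to obtain a radius proportional to $\gamma/\sqrt b$. Our radius exceeds the one-step radius by a factor of order $\sqrt{d/b}$, and we derive the Gaussian kernel from the dynamics.

**Multi-pass SGD in high dimension.** Paquette et al. (2025) describe the dynamics for least squares. Fan and Wang (2026) derive exact mean-field equations for multi-index models, with independent random data and a bounded number of epochs. They use the same step size scaling as we do, and leave the long-time behavior of their equations open. Mignacco et al. (2021) and Kamali and Urbani (2023) give numerical and mean-field evidence that SGD beats GD on rough landscapes. We prove such an advantage in a different model.

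**Crossing barriers.** General bounds on the time SGD needs to reach a global minimum are exponential in the inverse step size (Azizian et al., 2025). Ozgul et al. (2026) obtain polynomial time for block-separable objectives, with Gaussian noise, step size decay and a spectral condition. Kong and Tao (2020) study a different mechanism, the chaos of GD at unstable step sizes.

**Techniques.** Running a Gaussian smoothing backwards along a martingale is the Lindeberg method, as used by Bolthausen (1982). Our final descent estimates follow Ajalloeian and Stich (2020) and Vardhan and Stich (2022). The lower bound is inspired by the pinning of gradient flows on wiggly energies (Abeyaratne et al., 1996).

## 3 Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. With $g^\star=\inf g$, we call $g$ $\mu$-PŁ on a set if $\|\nabla g\|^2\ge2\mu(g-g^\star)$ there. The letter $Z$ denotes a standard Gaussian vector or matrix.

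## 4 Vanilla SGD

We count time in samples. Let $j_0,j_1,\dots$ be independent and uniform on $\{1,\dots,n\}$, let $\bar t=b\lfloor t/b\rfloor$, and set

$$x_{t+1}=x_t-\frac{\eta}{d}\,c_{t,j_t}a_{j_t}^\top,\qquad c_{t,j}=\nabla\ell_j(x_{\bar t}a_j).\tag{2}$$

Then $x_0,x_b,x_{2b},\dots$ are exactly the iterates of minibatch SGD with step size $\gamma=\eta b/d$. Let $\mathcal F_t$ be generated by $x_0,j_0,\dots,j_{t-1}$.

**Standard approach.** Suppose $\|a_i\|^2=d$ and $\|\nabla\ell_i\|\le G$. The noise of one step has root mean square size at most $\eta G\sqrt{b/d}$. For a fixed smoothness constant and $b=o(d)$, convolution with this noise changes $\nabla f$ by $o(1)$.

**Our approach.** We track the accumulated noise through the $p\times p$ matrices

$$D_t=\frac1n\sum_jc_{t,j}c_{t,j}^\top,\qquad \Theta_{s,t}=\frac{\eta^2}{d}\sum_{s\le u<t}D_u.$$

The matrix $\Theta_{s,t}$ will be the covariance of the smoothing kernel.

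## 5 Setting and Assumptions

### 5.1 Smoothing

For $\Theta\succeq0$, let $P_\Theta\psi(r)=\mathbb E\,\psi(r+\Theta^{1/2}Z)$. We normalize $\|a_i\|^2=d$ throughout. The smoothed risk and the smoothed noise are

$$f_\Theta(x)=\mathbb E f\big(x+\Theta^{1/2}Z/\sqrt d\big)=\frac1n\sum_iP_\Theta\ell_i(xa_i),$$

$$S(x,\Theta)=\frac1n\sum_iP_\Theta\big(\nabla\ell_i\nabla\ell_i^\top\big)(xa_i).$$

### 5.2 Main Assumptions

Put $\xi_{ij}=\langle a_i,a_j\rangle/\sqrt d$. Let $Q_{ij}=\xi_{ij}^2$ for $i\ne j$, and $Q_{ii}=0$.

**Assumption 5.1 (Data).** For some $\Lambda\ge1$ and $\vartheta\in[d^{-1/2},1]$,

$$\frac1n\sum_ia_ia_i^\top\preceq\Lambda I,\qquad \max_{i\ne j}|\langle a_i,a_j\rangle|\le\vartheta d,\qquad \|Q-\mathbf 1\mathbf 1^\top\|_{\rm op}\le\vartheta n.$$

**Assumption 5.2 (Losses).** Each $\ell_i$ is $L$-smooth and $\|\nabla\ell_i\|\le G$.

Our results require $\vartheta$ to be small, which forces $d$ to be large. The constant $L$ affects only how small $\vartheta$ must be. It enters no rate and no accuracy bound.

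Choose a noise level $\sigma\in(0,G]$ and put $\kappa=G/\sigma$. Choose a tolerance $0<\varepsilon\le1/(64\kappa^2)$. Define the radius, the admissible covariances and the *noisy region* by

$$\zeta=\frac{\varepsilon\,\eta G}{\Lambda\kappa^2},\qquad \mathcal K=\{\Theta:\zeta^2I\preceq\Theta\preceq4\kappa^2\zeta^2I\},$$

$$\Omega=\{x:\ S(x,\Theta)\succeq3\sigma^2I\ \text{ for all }\Theta\in\mathcal K\}.$$

Some condition on the noise is necessary, since SGD cannot leave a point where all sample gradients vanish. Membership in $\Omega$ concerns only the *smoothed* noise. That the actual noise stays large is part of what we prove.

For the convergence rates we use the structural condition of Vardhan and Stich, with these kernels.

**Assumption 5.3 (Hidden structure).** There are an $L_g$-smooth function $g$ bounded below, $\Delta\ge0$ and $m\in[0,1)$ such that, for all $x$ and all $\Theta\in\mathcal K$,

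$$\|\nabla f_\Theta(x)-\nabla g(x)\|^2\le\Delta+m\|\nabla g(x)\|^2.$$

### 5.3 Illustrative Example

**Lemma 5.4.** Let the $a_i$ be independent and uniform on $\{\pm1\}^d$, with $d/3\le n\le d^{10}$. With probability $1-o(1)$, Assumption 5.1 holds with an absolute constant $\Lambda$ and $\vartheta=d^{-1/5}$.

For the losses, take $p=1$ and

$$\ell_i(r)=g_i(r)+B\sin(Ar/B),\qquad |g_i'|\le1,\quad A\ge4,\tag{3}$$

where $g_i$ is a logistic or Huber loss. The ripple has small height $B$, but its slope dominates that of $g_i$. Since $(\ell_i')^2\ge\frac12A^2\cos^2(Ar/B)-1$, for $\Theta\in\mathcal K$ we have

$$S(x,\Theta)\ge\tfrac14A^2\big(1-e^{-2A^2\zeta^2/B^2}\big)-1.$$

So with $\sigma=A/5$ and $\zeta\ge B$, the region $\Omega$ is the whole space.

## 6 Convergence Analysis

In this section Assumptions 5.1 and 5.2 hold with $\vartheta\le\vartheta_0$, and $b\le\vartheta d$. The threshold $\vartheta_0>0$ depends only on $p,\Lambda,G,L,\eta,\sigma,\varepsilon$. The proofs are in Appendix B.

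### 6.1 A Heat Equation along the Trajectory

A *test family* consists of functions $\psi_i:\mathbb R^p\to\mathbb R$ and weights $w_i\ge0$ such that $|\psi_i|\le w_i$, $\psi_i$ is $(w_iL/G)$-Lipschitz, and $\frac1n\sum_iw_i^2\le1$. Write

$$\Psi(x,\Theta)=\frac1n\sum_iP_\Theta\psi_i(xa_i).$$

**Theorem 6.1.** Fix a time $s$ and an $\mathcal F_s$-measurable test family. With probability at least $1-e^{-d^{2/5}}$,

$$\big|\Psi(x_t,0)-\Psi(x_s,\Theta_{s,t})\big|\le6\Lambda\kappa\sqrt{\frac{t-s}d}+4\varepsilon$$

for every $t\in[s,s+d]$ such that $D_u\succeq\sigma^2I$ for all $s\le u<t$.

The proof uses only that $c_{t,j}$ is $\mathcal F_t$-measurable and has norm at most $G$. The coefficients could even be chosen by an adaptive adversary.

### 6.2 Self-Smoothing

Let $\tau=(\varepsilon/(\Lambda\kappa))^2$, and let $N$ be the smallest multiple of $b$ with $N\ge\tau d$. We observe SGD once per block of $N$ samples:

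$$y_k=x_{kN},\qquad \Gamma=\eta N/d\in[\eta\tau,2\eta\tau].$$

Thus $\Gamma$ is the sum of the step sizes in a block. Let $\tilde f_k$ be the average of $f_{\Theta_{kN,t}}$ over the multiples $t$ of $b$ in $[(k+1)N,(k+2)N)$.

**Theorem 6.2.** Let $x_0=\bar x+\zeta Z/\sqrt d$ with $\bar x\in\Omega$. Let $v_k$ be $\mathcal F_{kN}$-measurable with $\|v_k\|\le1$. For any $K\ge1$, with probability at least $1-Ke^{-d^{1/3}}$, the following hold.

1. For all $k\le K$, $\ \|y_{k+1}-y_k\|^2\le4\Gamma\eta G^2$.
2. For every $k<K$ with $y_0,\dots,y_k\in\Omega$, all covariances in $\tilde f_k$ belong to $\mathcal K$, and

$$\left|\Big\langle\frac{y_{k+1}-y_{k+2}}{\Gamma}-\nabla\tilde f_k(y_k),\ v_k\Big\rangle\right|\le17\,\varepsilon\sqrt\Lambda\,G.$$

The quantity $\sqrt\Lambda G$ bounds $\|\nabla f\|$, so the error is a fraction $17\varepsilon$ of the gradient scale. The theorem assumes no hidden structure. Apart from the initial point, sampling is the only source of randomness.

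### 6.3 Convergence under Hidden Structure

Let $\mathcal G_k=g(y_k)-g^\star$ and

$$\mathcal E=\Delta+\eta L_gG^2+\frac{\Lambda G^2\varepsilon^2}{1-m}.$$

**Theorem 6.3.** Initialize as in Theorem 6.2. Suppose Assumption 5.3 holds and $\eta L_g\le1$. With probability at least $1-2Ke^{-d^{1/3}}$, either some $y_k$ with $k<K$ lies outside $\Omega$, or all of the following hold with an absolute constant $C$.

**(a) Gradient norm.**

$$\frac1K\sum_{k=1}^K\|\nabla g(y_k)\|^2\le\frac C{1-m}\Big(\frac{\mathcal G_0}{\Gamma K}+\mathcal E\Big).$$

**(b) PŁ.** If $\mu\le L_g$ and $g$ is $\mu$-PŁ on $\{g-g^\star\le2\mathcal G_0+C\mathcal E/(\mu(1-m))\}$, then

$$\mathcal G_K\le2\mathcal G_0\,e^{-\mu(1-m)\Gamma(K-1)/4}+\frac{C\mathcal E}{\mu(1-m)}.$$

**(c) Convex.** If $m=0$ and $g$ is convex with a minimizer $x^\star$, then

$$\frac1K\sum_{k<K}\mathcal G_k\le C\Big(\frac{\|x_0-x^\star\|^2}{\Gamma K}+\Gamma K\,(\Delta+\Lambda G^2\varepsilon^2)+\eta G^2\Big).$$

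### 6.4 Discussion of Results

**Lemma 6.4 (Bounded ripples).** Suppose $\ell_i=g_i+h_i$, where $g_i$ is 2-smooth and bounded below, and $|h_i|\le B$. Then Assumption 5.3 holds for $g(x)=\frac1n\sum_ig_i(xa_i)$ with

$$m=0,\qquad L_g=2\Lambda,\qquad \Delta=\Lambda\big(B/\zeta+4\sqrt p\,\kappa\zeta\big)^2.$$

Regard $p,\Lambda,G,\sigma$ as constants. For small $\eta$ and $B/\eta$, the choice $\varepsilon=\sqrt{B/\eta}$ gives $\mathcal E=O(\eta+B/\eta)$. Since $|f-g|\le B$, Theorem 6.3 also bounds the gap to the global minimum of $f$:

- In the PŁ case, $\eta=\sqrt B$ gives linear convergence down to a gap $O(\sqrt B/\mu)$.
- In the convex case with $\|x_0-x^\star\|=O(1)$, take $\eta=B^{1/3}$ and $\Gamma K\asymp B^{-1/3}$. The average of the $y_k$ has gap $O(B^{1/3})$ after $O(dB^{-2/3})$ sample gradients.

Neither accuracy depends on $d$, $n$ or $L$. For the losses (3), the alternative of leaving $\Omega$ does not arise.

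## 7 Separation from Gradient Descent

Let $\phi_0$ be odd and $C^2$, with $\frac12\le\phi_0'\le1$ and $|\phi_0''|\le1$. Consider the two-layer network with fixed output weights and logistic loss $H(u)=\log(1+e^{-u})$:

$$\phi(s)=\phi_0(s)+B\sin(As/B),\qquad o(r)=\frac1{\sqrt p}\sum_{k=1}^p\phi(r_k),\qquad \ell_i(r)=H(z_i\,o(r)).$$

The activation is a non-monotone relative of the Snake activation (Ziyin et al., 2020). Take $n=\lfloor d/2\rfloor$ random sign vectors as inputs, and any labels $z_i\in\{\pm1\}$. Independently, draw the entries of $x_0$ from $\mathcal N(0,1/d)$. Let $\operatorname{err}(x)$ be the fraction of samples with $z_i\,o(xa_i)\le0$.

**Theorem 7.1.** Fix $p\ge1$, $\delta\in(0,1/4)$ and $A\ge A_0(p,\delta)$. There are $c,C>0$, depending only on $p,\delta,A$, such that the following hold for each fixed $B\in(0,c]$ as $d\to\infty$.

1. If $\eta=\gamma d/b$ is fixed in $[CB,c]$ and $b\le d^{4/5}$, then with probability $1-o(1)$, SGD reaches $\operatorname{err}\le\delta$ within $C/\eta$ epochs.
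2. Take any schedule of step sizes and batch sizes with $\gamma(1+d/b)\le cB$ at every step, where $b=\infty$ means full-batch GD. With probability at least $1-\delta-o(1)$, **every** iterate has $\operatorname{err}\ge\frac12-\delta$.

The ripples have wavelength $2\pi B/A$. SGD ignores them when $\eta\ge CB$, and is stopped by them when $\eta\le cB/2$ and $b\le d$. In this sense a smoothing radius linear in $\eta$ is optimal.

For large $d$, every step size in part 1 is below $cB$. So GD fails at the very step size at which SGD succeeds. The proof is in Appendix C.

## 8 Discussion and Outlook

For multi-index risks on incoherent data, the explicit perturbation in perturbed SGD can be dropped for radii up to order $\gamma d/b$. Beyond that order it cannot be dropped in general.

The results have limits. We need bounded loss gradients, fixed width and nearly isotropic data. Convergence is to a neighborhood of the optimum. The lower bound covers step sizes up to the order of the inverse smoothness of $f$, and says nothing about GD at larger, unstable step sizes. Squared losses, growing width and trained upper layers remain open.

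## A Additional Technical Tools

In A.1 and B.1–B.3, implicit constants depend only on the parameters that determine $\vartheta_0$. An event is *overwhelming* if it fails with probability $O(e^{-c\sqrt d})$ for some such constant $c>0$. We write $\beta=\eta G$.

### A.1 Standard Facts

**(F1) Data.** Assumption 5.1 gives $\|\xi\|_{\rm op}\le\Lambda n/\sqrt d$, $\ 1/n\le\Lambda/d$ and $\|Q\|_{\rm op}\le2n$. It also gives

$$\frac1n\sum_i\|va_i\|^2\le\Lambda\|v\|^2,\qquad \Big\|\frac1n\sum_ic_ia_i^\top\Big\|^2\le\frac\Lambda n\sum_i\|c_i\|^2.$$

**(F2) Gaussian smoothing.** Let $|\psi|\le w$ and $\Theta\succeq\theta I$. The $k$-th derivative of $P_\Theta\psi$ along a unit vector is at most $\sqrt{k!}\,w\,\theta^{-k/2}$. To see this, write $P_\Theta=P_{\theta I}P_{\Theta-\theta I}$ and differentiate the Gaussian density. The resulting Hermite polynomial has $L^2$ norm $\sqrt{k!}$.

If $\psi$ is $M$-Lipschitz and $\Theta,\Theta'\succeq0$, then $|P_{\Theta+\Theta'}\psi-P_\Theta\psi|\le M\sqrt{\operatorname{tr}\Theta'}$.

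**(F3) Martingales.** Consider a martingale started at zero, with increments at most $R$ in absolute value and total conditional variance at most $V$. Its absolute value reaches $u$ with probability at most $2\exp(-u^2/(2V+2Ru/3))$ (Freedman, 1975).

We use this for at most $d$ increments, each of size $O(d^{-1/2})$ and conditional variance $O(d^{-2})$. Such a martingale stays below any fixed positive level with overwhelming probability.

**(F4) Gaussian concentration.** An $M$-Lipschitz function of $Z/\sqrt d$ deviates from its mean by $u$ with probability at most $2e^{-du^2/(2M^2)}$.

### A.2 Proof of Lemma 5.4

The data matrix has operator norm $O(\sqrt n+\sqrt d)$ with probability $1-o(1)$ (Vershynin, 2018, Theorem 4.4.5). This gives the first condition. The second follows from Hoeffding's inequality and a union bound.

For the third, let $M=Q-\mathbf 1\mathbf 1^\top+I$. Its diagonal is zero. Its other entries are $\frac2d\langle\pi_i,\pi_j\rangle$, where $\pi_i=(a_{iu}a_{iv})_{u<v}$ has identity second moment and dimension at most $d^2/2$.

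Expand $\mathbb E\operatorname{tr}M^4$ over cycles. A cycle with four distinct indices contributes at most $(2/d)^4d^2/2$. There are at most $2n^3$ other nonzero cycles, and each contributes at most $\mathbb EM_{12}^4=O(1)$. Hence $\mathbb E\|M\|_{\rm op}^4=O(n^4/d)$, and Markov's inequality finishes the proof. ∎

## B Deferred Proofs

### B.1 One Step

**Lemma B.1.** Fix a constant $\rho>0$ and a test family. Let $\Theta\succeq\theta I$ with $\theta\ge\rho^2$, and let $\|c_j\|\le G$. Put $x^j=x-\frac\eta dc_ja_j^\top$, $\ D=\frac1n\sum_jc_jc_j^\top$ and $X_j=\Psi(x^j,\Theta)-\Psi(x,\Theta)$. Then

$$\Big|\frac1n\sum_j\Psi(x^j,\Theta)-\Psi\big(x,\Theta+\tfrac{\eta^2}dD\big)\Big|\le\frac{3\Lambda\beta}{d\sqrt\theta}+O\Big(\frac\vartheta d\Big).$$

Moreover, $\max_j|X_j|=O(d^{-1/2})$ and $\frac1n\sum_jX_j^2=O(d^{-2})$. The implicit constants may depend on $\rho$.

*Proof.* Let $F_i=P_\Theta\psi_i$, $r_i=xa_i$ and $\alpha_j=\eta c_j/\sqrt d$. Then $x^ja_i=r_i-\xi_{ij}\alpha_j$ and $\|\alpha_j\|\le\beta/\sqrt d$. Decompose

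$$X_j=-\lambda_j+\frac1nR_{jj}+\frac1n\sum_{i\ne j}R_{ij},$$

where

$$\lambda_j=\frac1n\sum_i\xi_{ij}\langle\nabla F_i(r_i),\alpha_j\rangle,$$

$$R_{ij}=F_i(r_i-\xi_{ij}\alpha_j)-F_i(r_i)+\xi_{ij}\langle\nabla F_i(r_i),\alpha_j\rangle.$$

*Linear terms.* By (F2), $\|\nabla F_i\|\le w_i/\sqrt\theta$. With (F1),

$$\frac1n\sum_j\lambda_j^2\le\frac{\beta^2}d\cdot\frac{\|\xi\|_{\rm op}^2}{n^3}\cdot\frac n\theta\le\Big(\frac{\Lambda\beta}{d\sqrt\theta}\Big)^2.$$

*Diagonal terms.* Since $\|\xi_{jj}\alpha_j\|\le\beta$, we have $|R_{jj}|\le2\beta w_j/\sqrt\theta$. The root mean square of $R_{jj}/n$ over $j$ is therefore at most $2\beta/(n\sqrt\theta)\le2\Lambda\beta/(d\sqrt\theta)$.

*Off-diagonal terms.* For $i\ne j$ we have $\|\xi_{ij}\alpha_j\|\le\vartheta\beta$. Taylor's theorem and (F2) give $|R_{ij}|=O(w_iQ_{ij}/d)$ and

$$R_{ij}=\tfrac12Q_{ij}\langle\nabla^2F_i(r_i),\alpha_j\alpha_j^\top\rangle+O(\vartheta w_iQ_{ij}/d).$$

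Because $\|Q\|_{\rm op}\le2n$, the root mean square of $\frac1n\sum_iw_iQ_{ij}$ over $j$ is at most $2$. Together with the two preceding bounds, this proves $\frac1n\sum_jX_j^2=O(d^{-2})$. It also shows that the Taylor errors contribute $O(\vartheta/d)$ to the mean of $X_j$.

Now replace $Q$ by $\mathbf 1\mathbf 1^\top$ in the quadratic terms. This changes the mean of $X_j$ by at most

$$\frac{\vartheta n}{2n^2}\Big(\sum_i\|\nabla^2F_i(r_i)\|^2\Big)^{1/2}\Big(\sum_j\|\alpha_j\|^4\Big)^{1/2}=O(\vartheta/d).$$

What remains is $\frac{\eta^2}{2dn}\sum_i\langle\nabla^2F_i(r_i),D\rangle$. Expand $\mathbb EF_i(r_i+\eta D^{1/2}Z/\sqrt d)$ to second order. This shows that the remaining term equals

$$\Psi\big(x,\Theta+\tfrac{\eta^2}dD\big)-\Psi(x,\Theta)+O(d^{-3/2}).$$

Since $d^{-1/2}\le\vartheta$, the first claim follows.

Finally, $\|\nabla_x\Psi\|\le\sqrt{\Lambda/\theta}$ and $\|x^j-x\|\le\beta/\sqrt d$, which bounds $\max_j|X_j|$. ∎

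### B.2 Heat Equation (Proof of Theorem 6.1)

The final covariance $\Theta_{s,t}$ is not known at time $s$. We therefore run one martingale for each of finitely many guesses.

Let $\rho=\varepsilon G/(L\sqrt{3p})$. Take a finite $\rho^2$-net of $\{0\preceq\Theta\preceq\beta^2I\}$ in operator norm, and add $2\rho^2I$ to each element. Call the resulting set $\mathcal M$. It has $O(1)$ elements, and for each $t\in[s,s+d]$ some $\Sigma\in\mathcal M$ satisfies

$$\rho^2I\preceq\Sigma-\Theta_{s,t}\preceq3\rho^2I.\tag{4}$$

For each $\Sigma\in\mathcal M$, define

$$Y_u=\Psi(x_u,\Sigma-\Theta_{s,u}),\qquad s\le u\le s+d,$$

for as long as $\Sigma-\Theta_{s,u}\succeq\rho^2I$. The matrix $\Theta_{s,u+1}$ is $\mathcal F_u$-measurable, so the decision to take the next step is predictable.

Apply Lemma B.1 with $\Theta=\Sigma-\Theta_{s,u+1}$, and let $\theta_u$ be the least eigenvalue of this matrix. We get

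$$\big|\mathbb E[Y_{u+1}\mid\mathcal F_u]-Y_u\big|\le\frac{3\Lambda\beta}{d\sqrt{\theta_u}}+O(\vartheta/d).$$

By the same lemma, the centered increments of $Y$ satisfy the conditions of (F3). So with overwhelming probability, the martingale parts of all these processes stay within $\varepsilon$ of zero. For small $\vartheta_0$, the $O(\vartheta/d)$ terms sum to at most $\varepsilon$.

On this event, take $t$ as in the theorem and $\Sigma$ as in (4). For large $d$ we have $\rho^2\ge\eta^2\sigma^2/d$. Hence for $s\le u<t$,

$$\theta_u\ge\rho^2+(t-u-1)\frac{\eta^2\sigma^2}d\ge(t-u)\frac{\eta^2\sigma^2}d.$$

Summing the increments gives

$$|Y_t-Y_s|\le\frac{3\Lambda\kappa}{\sqrt d}\sum_{u=s}^{t-1}\frac1{\sqrt{t-u}}+2\varepsilon\le6\Lambda\kappa\sqrt{\frac{t-s}d}+2\varepsilon.$$

By (4) and (F2), both $|Y_t-\Psi(x_t,0)|$ and $|Y_s-\Psi(x_s,\Theta_{s,t})|$ are at most $(L/G)\sqrt{3p}\,\rho=\varepsilon$. ∎

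### B.3 Self-Smoothing (Proof of Theorem 6.2)

We use $O(1)$ overwhelming events per block. A union bound then gives the stated probability for large $d$.

Take $\vartheta_0\le\tau$, so that $\tau d\le N\le2\tau d$. Note that $\tau\eta^2\sigma^2=\zeta^2$ and $2N\le d$. For $t-s\le2N$, the bound in Theorem 6.1 is at most $16\varepsilon$.

**Step 1: displacement.** Let $R=2\beta\sqrt{N/d}$, so that $R^2=4\Gamma\eta G^2$. Follow $x_t-y_k$ during block $k$, and stop if its norm exceeds $R$. We have

$$\|x_{t+1}-y_k\|^2\le\|x_t-y_k\|^2+2\langle x_t-y_k,x_{t+1}-x_t\rangle+\beta^2/d.$$

Before stopping, the inner product is at most $R\beta/\sqrt d$ in absolute value. By (F1), its conditional second moment is at most $\Lambda R^2\beta^2/d^2$. So, up to and including the stopping time,

$$\|x_t-y_k\|^2\le R^2/4+R^2\sqrt{\Lambda N/d}+M_t,$$

where $M_t$ is a martingale of the type in (F3). We have $\Lambda N/d\le1/16$, and $M_t\le R^2/2$ with overwhelming probability. On that event the norm never exceeds $R$. This proves part 1.

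**Step 2: initial noise.** For $0\preceq\Theta\preceq2\kappa^2\zeta^2I$ we have $\Theta+\zeta^2I\in\mathcal K$. Therefore

$$\mathbb E\,S(x_0,\Theta)=S(\bar x,\Theta+\zeta^2I)\succeq3\sigma^2I.$$

For unit vectors $e$, the function $e^\top S(x,\Theta)e$ is $O(1)$-Lipschitz in $(x,e,\Theta^{1/2})$. Apply (F4) on a finite net of pairs $(e,\Theta^{1/2})$. With overwhelming probability, $S(x_0,\Theta)\succeq2\sigma^2I$ for all these $\Theta$.

**Step 3: the noise sustains itself.** At each time $s=lN$, apply Theorem 6.1 to

$$\psi_i=\frac{\langle e,\nabla\ell_i\rangle^2}{2G^2},\qquad w_i=1,$$

for every $e$ in a $1/4$-net of the unit sphere. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Thus

$$\|S(x_t,0)-S(x_s,\Theta_{s,t})\|_{\rm op}\le64G^2\varepsilon\le\sigma^2\tag{5}$$

whenever $0\le t-s\le2N$ and $D_u\succeq\sigma^2I$ for $s\le u<t$.

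Suppose $y_0,\dots,y_k\in\Omega$. We show by induction that $D_t\succeq\sigma^2I$ for all $t<(k+2)N$. Since $D_t$ is constant within a batch, we may assume that $b$ divides $t$. Then $D_t=S(x_t,0)$.

- If $t<N$, then $\Theta_{0,t}\preceq2\kappa^2\zeta^2I$. Step 2 and (5) with $s=0$ give the claim.
- If $t\ge N$, choose $s=lN$ with $N\le t-s<2N$. Then $l\le k$. The induction hypothesis and the bound $D_u\preceq G^2I$ give $\Theta_{s,t}\in\mathcal K$. So $S(y_l,\Theta_{s,t})\succeq3\sigma^2I$, and (5) gives the claim.

In particular, all covariances in $\tilde f_k$ belong to $\mathcal K$.

**Step 4: the gradient.** At time $s=kN$, apply Theorem 6.1 to

$$\psi_i=\frac{\langle\nabla\ell_i,v_ka_i\rangle}{G\sqrt\Lambda},\qquad w_i=\frac{\|v_ka_i\|}{\sqrt\Lambda}.$$

For this family, $\Psi(x,\Theta)=\langle\nabla f_\Theta(x),v_k\rangle/(G\sqrt\Lambda)$. By Step 3, for $(k+1)N\le t<(k+2)N$,

$$\big|\langle\nabla f(x_{\bar t})-\nabla f_{\Theta_{kN,\bar t}}(y_k),\,v_k\rangle\big|\le16\varepsilon\sqrt\Lambda G.$$

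Summing (2) over the same range of $t$ gives

$$\langle y_{k+1}-y_{k+2},v_k\rangle=\frac\eta d\sum_t\langle\nabla f(x_{\bar t}),v_k\rangle+M.$$

Here $M$ is a sum of martingale differences of size at most $2\beta/\sqrt d$ and conditional variance at most $\Lambda\beta^2/d^2$. By (F3), $|M|\le\Gamma\varepsilon\sqrt\Lambda G$ with overwhelming probability. Dividing by $\Gamma$ proves part 2. ∎

### B.4 Convergence (Proof of Theorem 6.3)

Let $\nu=17\varepsilon\sqrt\Lambda G$ and $R^2=4\Gamma\eta G^2$. Suppose $y_0,\dots,y_{K-1}\in\Omega$.

For an $L_V$-smooth function $V$, apply Theorem 6.2 with $v_k=\nabla V(y_k)/\|\nabla V(y_k)\|$, and $v_k=0$ if the gradient vanishes. Smoothness and part 1 give

$$V(y_{k+2})\le V(y_{k+1})+\langle\nabla V(y_k),y_{k+2}-y_{k+1}\rangle+\tfrac32L_VR^2.$$

By part 2, for $k<K$,

$$V(y_{k+2})\le V(y_{k+1})-\Gamma\langle\nabla V(y_k),\nabla\tilde f_k(y_k)\rangle+\Gamma\nu\|\nabla V(y_k)\|+6\Gamma\eta L_VG^2.\tag{6}$$

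Assumption 5.3 passes to the average $\tilde f_k$ by convexity of the squared norm. We use (6) for two choices of $V$, which accounts for the factor 2 in the probability.

**(a)** Take $V=g$. Assumption 5.3 and Young's inequality give

$$2\langle\nabla g,\nabla\tilde f_k\rangle\ge(1-m)\|\nabla g\|^2-\Delta,\qquad \nu\|\nabla g\|\le\frac{1-m}4\|\nabla g\|^2+\frac{\nu^2}{1-m}.$$

Also $\|\nabla g(y_k)\|^2\ge\frac12\|\nabla g(y_{k+1})\|^2-L_g^2R^2$, and $L_g^2R^2\le4\mathcal E$ because $\Gamma L_g\le1$. Substituting in (6) and shifting the index gives, for an absolute constant $C_0\ge4$,

$$\mathcal G_{k+1}\le\mathcal G_k-\frac{(1-m)\Gamma}8\|\nabla g(y_k)\|^2+C_0\Gamma\mathcal E,\qquad1\le k\le K.\tag{7}$$

For the first block, smoothness and $\|\nabla g(y_0)\|^2\le2L_g\mathcal G_0$ give

$$\mathcal G_1\le2\mathcal G_0+L_gR^2\le2\mathcal G_0+4\Gamma\mathcal E.$$

Summing (7) proves (a).

**(b)** Let $\chi=\mu(1-m)\Gamma/4\le1$. By (7) and induction,

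$$\mathcal G_k\le2\mathcal G_0(1-\chi)^{k-1}+C_0\Gamma\mathcal E/\chi.$$

For $C\ge4C_0$, this bound keeps $y_k$ in the set where the PŁ inequality holds, so the induction continues.

**(c)** Take $V=\frac12\|\cdot-x^\star\|^2$. Put $V_k=V(y_k)$, $\ \bar V=\max_{k\le K+1}V_k$ and $\nu'=\nu+\sqrt\Delta$. Convexity and (6) give

$$V_{k+2}\le V_{k+1}-\Gamma\mathcal G_k+\Gamma\nu'\sqrt{2\bar V}+6\Gamma\eta G^2.$$

We have $V_1\le2V_0+R^2$ and $\Gamma K\nu'\sqrt{2\bar V}\le(\Gamma K\nu')^2+\bar V/2$. Hence for $0\le k\le K$,

$$V_{k+1}+\Gamma\sum_{l<k}\mathcal G_l\le W+\bar V/2,\qquad W=2V_0+10K\Gamma\eta G^2+(\Gamma K\nu')^2.$$

It follows that $\bar V\le2W$, and then that $\Gamma\sum_{l<K}\mathcal G_l\le2W$. ∎

### B.5 Proof of Lemma 6.4

For $\Theta\in\mathcal K$, (F2) gives $\|\nabla P_\Theta h_i\|\le B/\zeta$. It also gives

$$\|\nabla P_\Theta g_i-\nabla g_i\|\le2\sqrt{\operatorname{tr}\Theta}\le4\sqrt p\,\kappa\zeta.$$

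Both the value of $\Delta$ and the smoothness of $g$ now follow from (F1). ∎

## C Investigating the Example (Proof of Theorem 7.1)

By Bai and Yin (1993), the extreme eigenvalues of the Gram matrix $(\langle a_i,a_j\rangle/n)_{ij}$ converge to $(\sqrt2\pm1)^2$. Together with Lemma 5.4, this lets us condition on data that satisfy Assumption 5.1 with $\Lambda=6$ and $\vartheta=d^{-1/5}$, and also

$$\Big\|\frac1n\sum_ic_ia_i^\top\Big\|^2\ge\frac1{6n}\sum_i\|c_i\|^2\quad\text{for all }c_1,\dots,c_n\in\mathbb R^p.\tag{8}$$

In this appendix, implicit constants depend only on $p,\delta,A$. Assumption 5.2 holds with $G=A+1$ and $L=O(1/B)$.

Let $o_0$, $g_i$ and $g$ be the output, losses and risk obtained with $\phi_0$ in place of $\phi$. Each $g_i$ is 2-smooth. Both $|o-o_0|$ and $|\ell_i-g_i|$ are at most $B\sqrt p$, which we may assume is at most 1. With probability $1-o(1)$ we have $\|x_0\|\le2\sqrt p$, and then $f(x_0)$ and $g(x_0)$ are at most $7\sqrt p$.

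### C.1 SGD Fits the Labels

Let $q_i(x)=|H'(z_io_0(xa_i))|$ and $q(x)=(\frac1n\sum_iq_i(x)^2)^{1/2}$. The function $q$ is 1-Lipschitz. A misclassified sample has $z_io_0\le1$, hence $q_i\ge1/4$. Also $\|\nabla g_i\|\ge q_i/2$. With (8),

$$\operatorname{err}\le16q^2,\qquad \|\nabla g\|^2\ge q^2/24.\tag{9}$$

Set $\sigma=A\sqrt\delta/(32\sqrt p)$.

**Claim.** If $B+\zeta$ and $B/\zeta$ are small enough, then $q(x)\ge\sqrt\delta/8$ implies $x\in\Omega$.

*Proof.* Fix a unit vector $e$ and $\Theta\in\mathcal K$. Put $W=\Theta^{1/2}Z$, $r=xa_i$ and $\omega=A/B$. Up to a sign and an error $O(B+\zeta)$ in $L^2$, the variable $\langle e,\nabla\ell_i(r+W)\rangle$ equals

$$\frac{q_i(x)}{\sqrt p}\sum_ke_k\big(\phi_0'(r_k)+A\cos(\omega(r_k+W_k))\big).\tag{10}$$

Here we replaced $H'(z_io(r+W))$ by $H'(z_io_0(r))$, and $\phi_0'(r_k+W_k)$ by $\phi_0'(r_k)$.

Each $W_k$ has variance at least $\zeta^2$. For $k\ne l$, each $W_k\pm W_l$ has variance at least $2\zeta^2$. By the product formula for cosines, the covariance matrix of the $p$ cosines is $\frac12I+O(e^{-\omega^2\zeta^2})$. This is at least $\frac14I$ when $B/\zeta$ is small.

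So (10) has $L^2$ norm at least $Aq_i/(2\sqrt p)$. Taking the root mean square over $i$,

$$\sqrt{e^\top S(x,\Theta)e}\ge\frac{Aq(x)}{2\sqrt p}-O(B+\zeta)\ge2\sigma-O(B+\zeta)\ge\sqrt3\,\sigma.\qquad∎$$

Lemma 6.4 gives

$$\mathcal E=O\Big(\frac{B^2}{\varepsilon^2\eta^2}+\varepsilon^2+\eta\Big).$$

Choose first $\varepsilon$ small, then $C$ large and $c$ small. For every $\eta\in[CB,c]$, the Claim then applies and $\mathcal E$ is as small as we wish. Next choose $K$ so that $\Gamma K$ is of the order of a large constant. The bound in Theorem 6.3(a) is then at most $\delta/384$.

Write $x_0=\bar x+\zeta Z/\sqrt d$ with independent Gaussian summands, and condition on $\bar x$.

- If $\bar x\notin\Omega$, the Claim gives $q(x_0)\le\sqrt\delta/8+2\sqrt p\,\zeta\le\sqrt\delta/4$ with probability $1-o(1)$.
- If $\bar x\in\Omega$, Theorem 6.3 applies for large $d$. With probability $1-o(1)$, some $y_k$ with $k\le K$ either lies outside $\Omega$ or has $\|\nabla g(y_k)\|^2\le\delta/384$. By the Claim or by (9), $q(y_k)\le\sqrt\delta/4$.

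In both cases, (9) gives an iterate with $\operatorname{err}\le\delta$. The number of samples used is at most $KN=\Gamma Kd/\eta=O(n/\eta)$. Enlarging $C$ if necessary proves part 1. ∎

### C.2 Small Noise Stays at Chance Level

We build a potential that grows when a sample crosses many ripples. Its expected growth is at most a constant times the expected decrease of $f$.

**Initial errors.** Let $u=\delta/(10\sqrt p)$. Assume $A\ge3$ and $B\sqrt p\le u/7$. Define

$$\mathcal I=\{i:\ z_i\,o(x_0a_i)\le-2u\}.$$

Each variable $z_io_0(x_0a_i)$ is symmetric. Its density is at most $\sqrt p$, since $\phi_0'\ge\frac12$.

Apply to these variables the piecewise linear function that equals 1 below $-4u$ and 0 above $-3u$, and average over $i$. The average is at most $|\mathcal I|/n$, has mean at least $\frac12-0.4\delta$, and is $O(1)$-Lipschitz in $x_0$. By (F4), $|\mathcal I|/n\ge(1-\delta)/2$ with probability $1-o(1)$. Condition on such an $x_0$ that also has $f(x_0)\le7\sqrt p$.

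**The potential.** Fix $i\in\mathcal I$ and let $r^0=x_0a_i$. With $\operatorname{clip}$ the projection onto $[-1,1]$, define

$$J_k(s)=\frac1G\int_{r^0_k}^s\phi'(t)^2\operatorname{clip}\Big(\frac{t-r_k^0}B\Big)\,dt,\qquad J(r)=\frac1{\sqrt p}\sum_kJ_k(r_k).$$

Then $J\ge0$ and $J(r^0)=0$, and $J$ is $O(1/B)$-smooth. Since $|\phi'|\le G$, we also have $\|\nabla J\|\le\|\nabla o\|$.

The mean of $(\phi')^2$ over any interval of length $2\pi B/A$ is at least $A^2/4-1\ge A^2/8$. Since $G\le2A$,

$$J_k(s)\ge\frac A{16}\big(|s-r_k^0|-4B\big).$$

Consequently,

$$|o(r)-o(r^0)|\le\frac1{\sqrt p}\sum_k\big(|r_k-r^0_k|+2B\big)\le\frac{16J(r)}A+6B\sqrt p.$$

Let $J_\ast=Au/16$. Whenever $J(r)\le J_\ast$, the output has moved by less than $2u$. Sample $i$ is then still misclassified, so $|H'(z_io(r))|\ge\frac12$.

Define

$$\Phi_i=\begin{cases}\dfrac J2-\dfrac{J^2}{4J_\ast},&J\le J_\ast,\\[2mm] J_\ast/4,&J>J_\ast.\end{cases}$$

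This function is nonnegative and $O(1/B)$-smooth. It equals $J_\ast/4$ wherever sample $i$ is correctly classified. It also satisfies

$$\|\nabla\Phi_i\|\le\tfrac12\|\nabla o\|\,\mathbf 1\{J<J_\ast\}\le\|\nabla\ell_i\|.$$

Put $\Phi(x)=\frac1n\sum_{i\in\mathcal I}\Phi_i(xa_i)$. Then $\Phi(x_0)=0$, and for all $x$,

$$\operatorname{err}(x)\ge\frac{1-\delta}2-\frac{64\,\Phi(x)}{Au}.\tag{11}$$

**A supermartingale.** At an iterate $x$, let $T=\frac1n\sum_i\|\nabla\ell_i(xa_i)\|^2$. By (8) and (F1),

$$T/6\le\|\nabla f\|^2\le6T,\qquad \|\nabla\Phi\|^2\le6T.$$

The minibatch gradient has second moment at most $(6+d/b)T$. Both $f$ and $\Phi$ are $O(1/B)$-smooth. So if $\gamma(1+d/b)\le cB$ with $c$ small, the expected second-order term of each is at most $\gamma T/12$. The next iterate $x^+$ therefore satisfies

$$\mathbb E[f(x^+)\mid x]\le f(x)-\frac{\gamma T}{12},\qquad \mathbb E[\Phi(x^+)\mid x]\le\Phi(x)+7\gamma T.$$

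Thus $\Phi+84f$ is a nonnegative supermartingale along the iterates, with initial value at most $588\sqrt p$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$ we have $\Phi\le588\sqrt p/\delta$ at every iterate.

For $A\ge A_0:=128\cdot588\sqrt p/(u\delta^2)$, inequality (11) now gives $\operatorname{err}\ge\frac12-\delta$ at every iterate. This proves part 2. ∎
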